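# Characterising Witnesses and Counterexamples for All CTL and CTL\* Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rensink recently defined *evidence* for a CTL formula as a partial model, with open and closed states, that fixes the truth value of the formula in all sound supermodels. He characterised evidence and minimal evidence under the assumption that the children of the formula are *unconstrained*, which already fails for $\mathsf{EG}\,\mathsf{EF}\,p$. We remove that assumption. We give necessary and sufficient conditions for evidence and for minimal evidence, for every CTL or CTL\* formula and every countable model. We do the same for *robust* evidence, which remains valid under simulation.

For CTL formulas with $m\ge1$ temporal subformulas, we determine the worst-case number of successors of an open state. It is exactly $\binom{m}{\lfloor m/2\rfloor}$ in tree-shaped minimal evidence and exactly $2^m-1$ in minimal robust evidence. In general minimal evidence it is unbounded, even for one fixed formula. For that formula, recognising finite witnesses is coNP-complete and recognising minimal ones is DP-complete. Finally, it is undecidable for which CTL formulas the original conditions are necessary.

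**Keywords:** CTL · CTL\* · Evidence · Witness · Counterexample · Simulation

## 1 Introduction

A model checker is more useful if it can explain its verdict. For linear-time properties, a violation is explained by a single trace. For branching-time logics such as CTL and CTL\*, an explanation has to show which transitions exist, and sometimes also that no others do.

Rensink [18] captures both kinds of information in a partial model. Some of its states are *closed*, meaning that all their outgoing transitions are shown, and some are labelled with truth values for the children (the immediate subformulas) of the formula to be explained. The model is *evidence* if all correct ways of completing it give the same verdict. The main result of [18] is a list of syntactic conditions, one pair per operator, that characterise evidence and lead to a description of its minimal instances.

These conditions are always sufficient. Their necessity is proved only if the children are *unconstrained*, that is, if every labelling with them can be realised on every transition structure. Nested temporal operators often violate this. For instance, $\mathsf{EF}\,p$ cannot hold in a state and fail in a predecessor, so $\mathsf{EG}\,\mathsf{EF}\,p$ is not covered. Neither is $\mathsf{EG}(\neg \mathit{win}\wedge\mathsf{EF}\,\mathit{win})$, one of the running examples of [18], whose child is false in every state without successors. That paper also leaves open the extension to CTL\*, and the replacement of supermodels by a form of simulation.

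This raises two questions:

- *(i)* Which models are evidence if nothing is assumed about the formula?
- *(ii)* How much of the simple shape of minimal evidence survives?

Section 2 fixes the definitions. Section 3 answers (i) for CTL, both for supermodels and for simulation, by adapting the classical technique of type elimination. Section 4 answers (ii) with exact bounds on branching. Section 5 treats CTL\*, and Section 6 gives lower bounds. Sections 7 and 8 discuss earlier work and conclude. The proofs are in Appendix A.

## 2 Definitions

Definitions 1 and 2 are those of [18]. CTL formulas are built from propositions by $\mathsf{true}$, $\neg$, $\vee$ and the *temporal* operators $\mathsf{EX}\,\psi$, $\mathsf E\,\psi_1\mathsf U\psi_2$ and $\mathsf{EG}\,\psi$. Other operators are abbreviations. States need not have successors, and path quantifiers range over maximal paths, finite or infinite.

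Throughout, $F$ is a finite subformula-closed set, typically the set of subformulas of the formula of interest. It consists of CTL formulas unless we say otherwise. We write $T$ for the set of formulas in $F$ whose top operator is temporal, and $m=|T|$.

**Definition 1 (model, submodel).** A *model* $M=\langle S,C,R,L\rangle$ has a countable set $S$ of states, a set $C\subseteq S$ of *closed* states, transitions $R\subseteq S\times S$, and a partial labelling $L:S\times F\rightharpoonup\{0,1\}$. The other states are *open*. We write $s\to t$ for $(s,t)\in R$.

$M$ is a *submodel* of $N$, written $M\sqsubseteq N$, if each component of $M$ is included in that of $N$ and every closed state of $M$ has the same successors in both. A model is *sound* if all states are closed and $L$ is total and agrees with the semantics of the formulas. It is *consistent* if it has a sound supermodel.

**Definition 2 (evidence).** An *assertion* is a triple $a=(s,\varphi,b)$ with $s\in S$, $\varphi\in F$ not a proposition, and $b\in\{0,1\}$. The model $M$ *forces* $a$ if $L_N(s,\varphi)=b$ for all sound $N\sqsupseteq M$. It is *eligible* for $a$ if it is consistent and labels only children of $\varphi$. It is *evidence* for $a$ if it is eligible and forces $a$. Evidence is a *witness* if $b=1$ and a *counterexample* if $b=0$.

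A set $G\subseteq F$ is *unconstrained* if every model that labels only formulas from $G$ is consistent.

The conditions $\mathsf{wts}(s,\varphi)$ and $\mathsf{ctr}(s,\varphi)$ of [18, Table 1] inspect only labels and closedness, at $s$, at its successors and along its maximal paths. For example, $\mathsf{ctr}(s,\psi_1\vee\psi_2)$ says that both children are labelled $0$ at $s$. Likewise, $\mathsf{wts}(s,\mathsf{EG}\,\psi)$ asks for a maximal path from $s$ that is labelled $\psi\mapsto1$ throughout and is infinite or ends in a closed state.

**Theorem 3 (Rensink [18, Thms. 8 and 13]).** *An eligible model is a witness if it satisfies $\mathsf{wts}$, and a counterexample if it satisfies $\mathsf{ctr}$. If the children of the formula are unconstrained, the converses hold.*

The next definition spells out the simulation suggested at the end of [18].

**Definition 4 (robust evidence).** A *simulation* from $M$ to a sound model $N$ is a relation $Z\subseteq S\times S_N$ such that for all $(s,u)\in Z$:

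1. every label of $s$ is a label of $u$;
2. for every $s\to t$ there is $u\to u'$ with $(t,u')\in Z$;
3. if $s$ is closed, then for every $u\to u'$ there is $s\to t$ with $(t,u')\in Z$.

$M$ *robustly forces* $(s,\varphi,b)$ if $L_N(u,\varphi)=b$ whenever a simulation to a sound $N$ relates $s$ to $u$. If $M$ is also eligible, it is *robust evidence*.

The inclusion into a sound supermodel is a simulation, so robust evidence is evidence. The converse fails.

*Example 5.* An unlabelled open state with a self-loop is a witness for $\neg p\vee\mathsf{EX}\,p$. It is not robust, because it is simulated by a cycle of two states on which $p$ alternates. ∎

## 3 Evidence

When the children are constrained, a label in one state carries information about other formulas in other states. We record this information in types.

**Definition 6 (type).** An *outlook* is either $\emptyset$ or a set $U\cup\{\bullet\}$ with $U\subseteq T$. A *type* $\tau$ consists of truth values for the propositions in $F$ and an outlook $\mathit{out}(\tau)$. It extends to all of $F$ by the Boolean rules and

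$$
\begin{aligned}
\tau(\chi)=1&\iff \chi\in\mathit{out}(\tau) &&\text{for }\chi=\mathsf{EX}\,\psi,\\
\tau(\chi)=1&\iff \tau(\psi_2)=1\text{ or }\bigl(\tau(\psi_1)=1\text{ and }\chi\in\mathit{out}(\tau)\bigr) &&\text{for }\chi=\mathsf E\,\psi_1\mathsf U\psi_2,\\
\tau(\chi)=1&\iff \tau(\psi)=1\text{ and }\bigl(\chi\in\mathit{out}(\tau)\text{ or }\mathit{out}(\tau)=\emptyset\bigr) &&\text{for }\chi=\mathsf{EG}\,\psi.
\end{aligned}
$$

Put $\chi'=\psi$ if $\chi=\mathsf{EX}\,\psi$, and $\chi'=\chi$ for the other $\chi\in T$. The *offer* of $\tau$ is
$$\mathit{off}(\tau)=\{\bullet\}\cup\{\chi\in T\mid\tau(\chi')=1\}.$$

Every state $u$ of a sound model has a type $\mathit{tp}(u)$. Its outlook contains $\bullet$ if $u$ has a successor, and $\chi$ if some successor satisfies $\chi'$. By the expansion laws of CTL, this type gives every formula its actual value at $u$. Its outlook is the union of the offers of the successors.

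We add to a model $M$ one open, unlabelled state $\star$ without transitions. It stands for whatever lies beyond the open states.

**Definition 7 (stable set).** A *node over* $s\in S\cup\{\star\}$ is a pair $x=(s,\tau)$, where the type $\tau$ agrees with the labels of $s$. We write $x(\psi)$, $\mathit{out}(x)$ and $\mathit{off}(x)$ for the data of $\tau$.

For $x$ over $s$ and $y$ over $t$, there is an *edge* $x\leadsto y$ if $\mathit{off}(y)\subseteq\mathit{out}(x)$ and, in addition, either $s\to t$, or $s$ is open and $t=\star$.

A set $Y$ of nodes *supports* a node $x$ over $s$ if

- (a) for every $s\to t$ there is $y\in Y$ over $t$ with $x\leadsto y$; and
- (b) every element of $\mathit{out}(x)$ lies in $\mathit{off}(y)$ for some $y\in Y$ with $x\leadsto y$.

Given a set $X$ of nodes and $\chi=\mathsf{EG}\,\psi\in T$, let $X^\chi$ be the least $Y\subseteq X$ that contains every $y\in X$ with $y(\psi)=0$, and every $y\in X$ with $y(\chi)=0$ that is supported by $Y$.

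$X$ is *stable* if all $x\in X$ satisfy the conditions of Table 1. It is *functional* if it has exactly one node over each $s\in S$, and any number over $\star$. It *contradicts* $(s,\varphi,b)$ if it contains a node $x$ over $s$ with $x(\varphi)\neq b$.

**Table 1.** Stability conditions for a node $x\in X$.

| | applies to | requirement |
|---|---|---|
| (S1) | every $x$ | $X$ supports $x$ |
| (S2) | $\chi=\mathsf E\,\psi_1\mathsf U\psi_2\in\mathit{out}(x)$ | there is a path $x\leadsto y_1\leadsto\dots\leadsto y_n$ in $X$, $n\geq1$, with $y_i(\psi_1)=1$ for $i<n$ and $y_n(\psi_2)=1$ |
| (S3) | $\chi=\mathsf{EG}\,\psi\in T\setminus\mathit{out}(x)$ | $X^\chi$ supports $x$ |

Each requirement is monotone in $X$. Hence unions of stable sets are stable, and there is a greatest stable set $X_M$. The conditions mention neither supermodels nor validity of formulas, but they characterise evidence exactly.

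**Theorem 8 (evidence for arbitrary CTL formulas).** *For every model $M$ and assertion $a$:*

1. *$M$ is consistent iff it has a functional stable set.*
2. *$M$ forces $a$ iff no functional stable set contradicts $a$.*
3. *$M$ robustly forces $a$ iff $X_M$ does not contradict $a$.*

*Example 9.* Let $\varphi=\mathsf{EG}\,\mathsf{EF}\,p$. Let $M$ be a cycle of $n\geq2$ open states, exactly one of which is labelled $\mathsf{EF}\,p\mapsto1$. The condition $\mathsf{wts}$ fails, since it asks for $n$ labels.

Take any stable set $X$. Applying (S1) backwards around the cycle shows that all nodes of $X$ over the cycle satisfy $\mathsf{EF}\,p$. None of them lies in $X^\varphi$, since by (a) none can be the first to enter it. By (S3) they all have $\varphi$ in their outlook, so they satisfy $\varphi$. Thus $M$ is a robust witness. ∎

*Note 10 (complexity).* For finite $M$, the set $X_M$ is obtained by repeatedly deleting nodes that violate Table 1. This takes time $2^{O(|F|)}|M|^{O(1)}$. To decide items 1 and 2, try every choice of one node per state, add all nodes over $\star$, and check whether the chosen nodes survive deletion. This takes exponential time.

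Recognising evidence or robust evidence is therefore EXPTIME-complete when the CTL formula is part of the input. For hardness, a single unlabelled open state is a (robust) witness for $\neg(\psi\wedge\mathsf{AG}\,\mathsf{EX}\,\mathsf{true})$ iff $\psi$ is unsatisfiable over serial structures, which is an EXPTIME-hard problem (see [6]). ∎

Robust evidence also has a description in terms of the original notion. Call two pointed models *bisimilar* if they are related by a bisimulation that preserves closedness and the partial labelling. The conditions $\mathsf{wts}$ and $\mathsf{ctr}$ are invariant under bisimilarity. Among all sufficient conditions with this property, robust forcing is the most general.

**Proposition 11.** *Robust forcing is invariant under bisimilarity. Conversely, fix $\varphi$ and $b$, and let $\Phi$ be a bisimulation-invariant property of pointed models $(M,s)$. If every eligible model with $\Phi$ is evidence for $(s,\varphi,b)$, then every eligible model with $\Phi$ is robust evidence for it.*

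Taking $\Phi$ to be $\mathsf{wts}$ or $\mathsf{ctr}$ shows that Theorem 3 carries over to simulation, as hypothesised in [18].

**Corollary 12.** *If the children of a CTL formula are unconstrained, then evidence and robust evidence for it coincide, and both are characterised by $\mathsf{wts}$ and $\mathsf{ctr}$.*

## 4 Minimal Evidence

Evidence for $a=(s,\varphi,b)$ is *minimal* if no proper submodel is evidence for $a$. *Minimal robust evidence* is defined in the same way within robust evidence.

A *part* of $M$ is one of the following:

- a label;
- the closedness of a state;
- a transition leaving an open state;
- an open, unlabelled, isolated state other than $s$.

Removing a part $\pi$ gives a submodel $M-\pi$.

**Theorem 13 (minimal evidence).** *Let $M$ be eligible for $a$.*

1. *$M$ is minimal evidence iff no functional stable set of $M$ contradicts $a$ while, for every part $\pi$, some functional stable set of $M-\pi$ does.*
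2. *$M$ is minimal robust evidence iff $X_M$ does not contradict $a$ while, for every part $\pi$, $X_{M-\pi}$ does.*

In the minimal evidence listed in [18, Table 2], every open state has at most one successor. Branching occurs only in closed states, where it is dictated by the system being checked. With constrained children, several successors of an open state may be needed together. The next theorem says exactly how many. Call $M$ a *tree* if every state is reached from $s$ by exactly one path.

**Theorem 14 (branching of minimal evidence).** *Let $F$ be a set of CTL formulas with $m\geq1$ temporal members.*

1. *In minimal evidence that is a tree, every open state has at most $\binom{m}{\lfloor m/2\rfloor}$ successors.*
2. *In minimal robust evidence, every open state has at most $2^m-1$ successors.*

*For every $m\geq1$, each bound is attained by a finite witness for some formula with exactly $m$ temporal subformulas.*

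Both bounds are independent of the size of the model and of the number of propositions, and both equal $1$ for $m=1$. Theorem 17 shows that some restriction, such as tree shape or robustness, is needed.

## 5 Evidence for CTL\*

In this section $F$ consists of CTL\* state formulas. A temporal formula now has the form $\chi=\mathsf E\,\alpha$, and its children are the maximal state subformulas of the path formula $\alpha$. Definitions 1, 2 and 4 apply unchanged, and so does Proposition 11.

The *trace* of a path lists the values of the children of $\chi$ along it. Fix a nondeterministic automaton $A_\chi$ that accepts exactly the traces satisfying $\alpha$, using final states for finite traces and a Büchi condition for infinite ones [21].

The *exit* of a set $U$ of states in a sound model is the following set. It contains $\bullet$ if $U\neq\emptyset$. It contains $(\chi,q)$ if $A_\chi$, started in $q$, accepts the trace of some maximal path from a state in $U$. There are finitely many exits, and the set of all exits does not depend on $M$.

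**Definition 15 (completion).** A *completion* $\kappa$ of $M$ gives every $t\in S$ values for the propositions and an exit $e(t)$, with $e(t)=\emptyset$ if $t$ is closed. It determines a total labelling $L_\kappa$ of $S$ by induction on formulas. Boolean operators are evaluated as usual. For temporal $\chi$, we put $L_\kappa(s,\chi)=1$ iff there are a path from $s$ in $M$ and a run of $A_\chi$ on its $L_\kappa$-trace such that one of the following holds:

- (P1) the path is infinite and the run is accepting;
- (P2) the path ends in $t$, the run ends in $q$, and $(\chi,q)\in e(t)$;
- (P3) the path ends in a state $t$ without successors, $e(t)=\emptyset$, and the run ends in a final state.

The completion is *admissible* if $L\subseteq L_\kappa$. It *contradicts* $(s,\varphi,b)$ if $L_\kappa(s,\varphi)\neq b$.

**Theorem 16 (evidence for arbitrary CTL\* formulas).** *The set of exits is computable from $F$. Moreover:*

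1. *$M$ is consistent iff it has an admissible completion. It forces $a$ iff no admissible completion contradicts $a$. Evidence $M$ for $a$ is minimal iff every $M-\pi$ has an admissible completion that contradicts $a$.*
2. *From $F$, $\varphi$ and $b$ one can compute a modal $\mu$-calculus formula $\theta$, with atoms for closedness and for the labels, such that for all $M$ and $s$: $M$ robustly forces $(s,\varphi,b)$ iff $M,s\models\theta$. Robust evidence $M$ is minimal iff $\theta$ fails at $s$ in every $M-\pi$.*
3. *In minimal robust evidence, the number of successors of an open state is at most the number of $\Diamond$-subformulas of $\theta$ in negation normal form.*

In particular, for fixed $F$, robust forcing can be decided in polynomial time on finite models.

## 6 Lower Bounds

The conditions $\mathsf{wts}$ and $\mathsf{ctr}$ can be checked in polynomial time, whereas our conditions for general evidence quantify over a choice in every state. Unless P = NP, no polynomial-time condition can replace them. Recall that DP consists of the intersections of a language in NP with one in coNP. Let

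$$\varphi_0=\mathsf{EX}\,\mathsf{AX}\,\lambda,\qquad\text{where }\lambda=(p\wedge\neg\mathsf{EX}\,\mathsf{true})\vee\mathsf{EX}\,\neg p .$$

**Theorem 17.** *For a fixed CTL\* formula, recognising evidence among finite eligible models is in coNP, and recognising minimal evidence is in DP. For witnesses of $\varphi_0$, these problems are coNP-complete and DP-complete respectively, even on unlabelled acyclic models. Open states in minimal witnesses of $\varphi_0$ can have arbitrarily many successors.*

One might instead keep $\mathsf{wts}$ and $\mathsf{ctr}$ and look for the exact class of formulas for which they are necessary. No decidable criterion describes that class.

**Theorem 18.** *Given a CTL formula $\varphi$, both of the following are undecidable over countable models:*

1. *whether all witnesses for $\varphi$ satisfy $\mathsf{wts}$ and all counterexamples satisfy $\mathsf{ctr}$;*
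2. *whether the children of $\varphi$ are unconstrained.*

## 7 Related work

Our starting point is [18], which introduced closed states, the submodel order and the notion of evidence, and proposed both CTL\* and simulation as future work. Earlier, tree-like counterexamples for universal logics were introduced in [4], and minimum tree-like witnesses for existential CTL were computed in [12]. Evidence for fixpoint logic is extracted from proof graphs in [5]. Minimal explanations for linear-time formulas have recently been studied in [8,9]. These concern traces, so the question of branching does not arise there.

Stable sets adapt the elimination method of Pratt [17] and of Emerson and Halpern [6]. The idea of serving eventualities in turn, used in Lemma 19, also comes from that tradition. We run the method over a partial model, and we separate supermodels from simulations by the single requirement of functionality. For finite models and CTL, the EXPTIME upper bound for forcing can also be obtained by naming the states in the hybrid $\mu$-calculus [19]. The exits of Section 5 resemble the assumptions on border states used in distributed model checking [2].

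Robust forcing is a variant of the thorough semantics of Bruns and Godefroid [3], with open states and with labels on compound formulas. Its tractability for a fixed formula is the counterpart of their results on generalised model checking. Similarly, the definability statement in Theorem 16(2) is the counterpart of the semantic minimisation of Godefroid and Huth [10]. We derive it from a theorem of Janin and Walukiewicz [11]. To our knowledge, the exact bounds of Theorem 14 have no counterpart in this literature.

Fixing the identity of states is a known source of intractability, for instance in quantified CTL under the structure semantics [14] and in description logics with closed predicates [15]. The coNP-hardness in Theorem 17 is of the same kind. Theorem 18 is close in spirit to the undecidability of model-theoretic inseparability of ontologies [13]. We give a direct reduction that needs only one transition relation and two labelled formulas.

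## 8 Conclusion and future work

We return to the two questions of Section 1.

*(i) Which models are evidence if nothing is assumed about the formula?* For CTL, they are the eligible models in which no functional stable set contradicts the assertion (Theorem 8). Dropping functionality gives robust evidence, which is the most that a bisimulation-invariant condition can recognise (Proposition 11). Both notions also have exact characterisations for CTL\* (Theorem 16).

*(ii) How much of the simple shape of minimal evidence survives?* For CTL with $m\geq1$ temporal subformulas, the single successor of an open state becomes at most $\binom m{\lfloor m/2\rfloor}$ successors in trees and at most $2^m-1$ in robust evidence. Both bounds are exact (Theorem 14). Without either restriction there is no bound, and minimality is DP-complete for a fixed formula (Theorem 17).

Two directions remain open.

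*Branching for CTL\*.* The bound of Theorem 16(3) is computable, but we do not know its optimal order of growth.

*Visualisation.* Evidence that exploits constraints can need far fewer labels, as Example 9 shows. It would be useful to display the deletion steps that justify the omitted labels, and to test whether this helps the user.

## A Proofs of the Main Results

A graph with values for the propositions determines a sound model: close all states and label every formula with its actual value. We specify sound models in this way.

### A.1 Evidence

**Lemma 19.** *Let $M$ be a model.*

1. *Let $Z$ be a simulation from $M$ to a sound $N$, and let $Z^+=Z\cup(\{\star\}\times S_N)$. Then $\{(s,\mathit{tp}(u))\mid(s,u)\in Z^+\}$ is stable.*
2. *For every stable $X$ there is a simulation to a sound model that, for each $(s,\tau)\in X$ with $s\in S$, relates $s$ to a state of type $\tau$.*
3. *For every functional stable $X$ there is a sound supermodel in which each $s\in S$ has the type of its node in $X$.*

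*Proof of 1.* Call the set $X$, and let $(s,u)\in Z^+$ and $x=(s,\mathit{tp}(u))$. Every transition $u\to u'$ lifts to an edge $x\leadsto(t,\mathit{tp}(u'))$ with $(t,u')\in Z^+$. For closed $s$ this is clause 3 of Definition 4, and for open $s$ we take $t=\star$. Together with clause 2, this shows that $x$ is supported by

$$\{(t,\mathit{tp}(u'))\mid u\to u',\ (t,u')\in Z^+\}.\tag{1}$$

This gives (S1). Lifting a path that fulfils the until formula gives (S2).

For (S3), let $\chi=\mathsf{EG}\,\psi$. If a state of $N$ satisfies $\psi\wedge\neg\chi$, all its successors satisfy $\neg\chi$, and there is no infinite path of states satisfying $\psi\wedge\neg\chi$. By well-founded induction and (1), $(t,\mathit{tp}(w))\in X^\chi$ for all $(t,w)\in Z^+$ with $w\not\models\chi$. If $\chi\notin\mathit{out}(x)$, all successors of $u$ falsify $\chi$, so the set (1) lies in $X^\chi$.

*Proof of 2.* We first define when a formula is *pending* at $x\in X$.

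- $\chi=\mathsf E\,\psi_1\mathsf U\psi_2$ is pending if $x(\chi)=1$ and $x(\psi_2)=0$. Then $x(\psi_1)=1$ and $\chi\in\mathit{out}(x)$. Fix a shortest path as in (S2). Its length is the *rank* of $x$ for $\chi$, and $y_1$ is the *designated* successor. Backward induction along the path gives $y_i(\chi)=1$ for all $i$. If $\chi$ is pending at $y_1$, then $y_1$ has smaller rank.
- $\chi=\mathsf{EG}\,\psi$ is pending if $x(\chi)=0$ and $x(\psi)=1$. Then $\bullet\in\mathit{out}(x)$ and $\chi\notin\mathit{out}(x)$, so $x\in X^\chi$ by (S3). The *rank* of a node of $X^\chi$ is the ordinal stage at which it enters this least fixpoint. The nodes of smaller rank support $x$.

Let $\chi_1,\dots,\chi_k$ be the $\mathsf{EU}$- and $\mathsf{EG}$-formulas in $T$. The model $N$ has states $X\times\{0,\dots,k\}$, with propositions read from the types. Indices are counted modulo $k+1$, and index $0$ has no formula. The successors of $(x,i)$ are as follows.

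- If $\chi_i$ is an $\mathsf{EG}$-formula pending at $x$, they are all $(y,i)$ with $x\leadsto y$ and $y\in X^{\chi_i}$ of smaller rank.
- Otherwise they are all $(y,i+1)$ with $x\leadsto y\in X$. If $\chi_i$ is an $\mathsf{EU}$-formula pending at $x$, we also add $(y_1,i)$ for the designated successor $y_1$.

In both cases the nodes occurring in the successors support $x$. Hence

$$\text{the outlook of each state is the union of the offers of its successors.}\tag{2}$$

Suppose $k\geq1$. The index stays at $i$ only while $\chi_i$ is pending, and then the rank decreases. So every infinite path visits every index infinitely often.

We show by induction on $\chi\in F$ that $(x,i)\models\chi$ iff $x(\chi)=1$. Propositions and Boolean operators are immediate. The following cases use only (2).

- The case $\mathsf{EX}$ is (2) itself.
- If an $\mathsf{EU}$-formula holds, backward induction along a fulfilling path gives $x(\chi)=1$.
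- If $x(\mathsf{EG}\,\psi)=1$, then $\psi$ holds, and the state either has no successor or has one with value $1$ for $\mathsf{EG}\,\psi$. Iterating yields a maximal $\psi$-path.

Two cases remain.

First let $\chi_j=\mathsf E\,\psi_1\mathsf U\psi_2$ and $x(\chi_j)=1$. While $\chi_j$ is pending, move to a successor with value $1$ for $\chi_j$, which exists by (2). When the index is $j$, choose $(y_1,j)$. If this never ended, the index would reach $j$ and stay there, which is impossible. So we reach $\psi_2$ through $\psi_1$-states.

Second, let $\chi_j=\mathsf{EG}\,\psi$ and $x(\chi_j)=0$, and suppose there is a maximal $\psi$-path from $(x,i)$. By (2), $\chi_j$ is pending all along it, and each of its states has a successor. The path is thus infinite, so its index reaches $j$ and stays there. This is again impossible.

The induction is complete. By (2), the state $((s,\tau),i)$ has type $\tau$. Relate each $s\in S$ to all such states. Clause 1 of Definition 4 holds by the definition of nodes, and clause 2 by (a). Clause 3 holds because edges from nodes over closed states follow transitions of $M$.

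*Proof of 3.* Let $x_s$ be the node of $X$ over $s\in S$. The states over $\star$ in the model just built are closed under successors, so they form a sound model $N_\star$. Take the disjoint union of $M$ and $N_\star$, and read the propositions of $s$ from $x_s$. Add a transition $s\to(y,0)$ for every $y\in X$ over $\star$ with $x_s\leadsto y$. Only open states gain transitions.

By (a) and functionality, $s\to t$ in $M$ implies $x_s\leadsto x_t$. So the successors of $s$ correspond exactly to the edges from $x_s$ into $X$, and (2) holds again. We repeat the induction for the states of $S$. Only the last two cases change.

For a pending $\mathsf{EU}$-formula, follow the path given by (S2). It either reaches $\psi_2$ within $S$, or enters $N_\star$ in a state where the formula holds.

For a pending formula $\mathsf{EG}\,\psi$, a maximal $\psi$-path would be infinite and pending throughout. It cannot enter $N_\star$, where value $0$ means that the formula is false. Nor can it stay in $S$. Indeed, the nodes of smaller rank support $x_s$, so by functionality they include $x_t$ for every $s\to t$, and ranks would decrease forever.

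Thus every $s$ has the type of $x_s$, which agrees with $L$. ∎

**Proof of Theorem 8.** For a sound supermodel, apply Lemma 19(1) to the identity on $S$. This gives a functional stable set that records the types of the states in $S$. Lemma 19(3) is the converse, and items 1 and 2 follow.

By Lemma 19(1) and (2), $(s,\tau)\in X_M$ iff some simulation relates $s$ to a state of type $\tau$. This gives item 3. ∎

The *$\omega$-expansion* $M^\omega_s$ has as states the sequences $s(n_1,s_1)\cdots(n_k,s_k)$ with $n_i\in\mathbb N$ and $s\to s_1\to\dots\to s_k$. Transitions extend a sequence by one step. Labels and closedness are those of the last state. Its root $s$ is bisimilar to $s$ in $M$. The next lemma holds for CTL and for CTL\*.

**Lemma 20.** *If $M$ is consistent, so is $M^\omega_s$. Moreover, $M$ robustly forces $(s,\varphi,b)$ iff $M^\omega_s$ forces it.*

*Proof.* Let $Z$ be a simulation to a sound $N$ with $(s,u)\in Z$. We construct a sound supermodel of $M^\omega_s$ whose root has the labels of $u$.

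Define a map $h$ from $M^\omega_s$ to $N$, starting with $h(s)=u$. Suppose $w$ ends in $t$ and $(t,h(w))\in Z$. For each $t\to t'$, the successors of $h(w)$ related to $t'$ form a nonempty countable set. Map the states $w(n,t')$, $n\in\mathbb N$, onto this set.

Now add a disjoint copy of $N$. Give each open $w$ transitions to all successors of $h(w)$ in this copy, and give every $w$ the propositions of $h(w)$. Then $h$, together with the identity on $N$, is a bisimulation of Kripke structures. For closed $w$ this uses clause 3 of Definition 4. So $w$ satisfies the same formulas as $h(w)$, and we have the required supermodel.

This proves the claim on consistency and the "if" direction. For "only if", relating each $t$ to the sequences ending in $t$ gives a simulation from $M$ to any sound supermodel of $M^\omega_s$. ∎

**Proof of Proposition 11.** A bisimulation composed with a simulation is a simulation, which gives invariance. If $M$ is eligible and has $\Phi$ at $s$, then so does $M^\omega_s$, by Lemma 20 and the invariance of $\Phi$. Hence $M^\omega_s$ forces the assertion, and $M$ forces it robustly. ∎

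### A.2 Minimal evidence

**Proof of Theorem 13.** Eligibility passes to submodels containing $s$. Forcing passes to supermodels, since $\sqsubseteq$ is transitive. So does robust forcing, since a simulation restricts to any submodel.

Every proper submodel $M'$ of $M$ that contains $s$ lies below some $M-\pi$. If $M'$ lacks a label or the closedness of a state, take that for $\pi$. Otherwise, if it lacks a transition, then the source is open and we take that transition. Otherwise it lacks a state, which must be open, unlabelled and isolated.

So (robust) evidence is minimal iff no $M-\pi$ (robustly) forces $a$. This argument also applies to CTL\*. Theorem 8 finishes the proof. ∎

**Proof of Theorem 14.** We prove the two upper bounds and then show that they are attained.

*Upper bound for trees.* Let the tree $M$ be minimal evidence for $a$, and let $t$ be an open state with at least one successor. For a successor $r$ of $t$, let $M_r$ be the subtree at $r$. Say that $r$ *excludes* $U\subseteq T$ if in no sound supermodel of $M_r$ the offer of $r$ is contained in $U\cup\{\bullet\}$. In that case $r$ also excludes all subsets of $U$.

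Consider the maximal sets among those excluded by some successor. For each of them keep one successor that excludes it. If no set is excluded, keep one arbitrary successor. By Sperner's theorem, an antichain of subsets of $T$ has at most $\binom m{\lfloor m/2\rfloor}$ members, so at most that many successors are kept. Delete the others with their subtrees, obtaining $M'\sqsubseteq M$. It suffices to show that $M'$ forces $a$.

Let $N\sqsupseteq M'$ be sound. The outlook of $t$ in $N$ has the form $U\cup\{\bullet\}$. No kept successor excludes $U$, as $N$ itself shows. Hence no successor of $t$ in $M$ does. For each deleted successor $r$, choose a sound $N_r\sqsupseteq M_r$ in which the offer of $r$ lies in $U\cup\{\bullet\}$. After renaming the additional states, $N$ and the $N_r$ are pairwise disjoint. Take their union and add the transitions $t\to r$.

By induction on formulas, no truth value changes. This is clear inside each $N_r$. In $N$, true temporal formulas stay true, because $t$ already had a successor and so maximal paths stay maximal. Conversely, suppose a path establishing $\chi\in T$ uses a new transition $t\to r$. Then $r\models\chi'$, so $\chi\in U$. Hence $t$ has a successor in $N$ satisfying $\chi'$, and the path can be continued from there instead.

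We have obtained a sound supermodel of $M$. It satisfies $a$, and therefore so does $N$.

*Upper bound for robust evidence.* Let $M$ be minimal robust evidence. We compute $X_M$ by a transfinite sequence, starting with the set $X_0$ of all nodes. An *instance* is (S1), or (S2) for one formula, or (S3) for one formula. At stage $\gamma$, choose one instance that is violated in $X_\gamma$, and delete all nodes that violate it to obtain $X_{\gamma+1}$. Take intersections at limits. By monotonicity, every $X_\gamma$ contains $X_M$, and the sequence ends in $X_M$.

Violation depends only on the state and the outlook of a node. So all nodes with state $t$ and outlook $o$ are deleted at the same stage, if at all.

Put $W_\gamma=X_\gamma$ if stage $\gamma$ uses (S1), and $W_\gamma=X_\gamma^\chi$ if it uses (S3) for $\chi$. Let $t\in S$ be open and $o\neq\emptyset$. Suppose the nodes for $(t,o)$ are deleted at such a stage and clause (a) fails for them with respect to $W_\gamma$. Then *mark* one transition from $t$ for which it fails.

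The outlook $T\cup\{\bullet\}$ causes no mark. Indeed, (S3) does not apply to it. Also (a) holds for it with respect to every $X_\gamma$, because $M$ is consistent and so $X_M$ has a node over every state. Hence at most $2^m-1$ transitions from $t$ are marked. If $t$ has successors but no marked transition, mark an arbitrary one.

Let $M'$ result from deleting the unmarked transitions from open states. It has the same nodes as $M$, and its edges are edges of $M$.

*Claim.* Suppose stage $\gamma$ uses an instance of (S1) or (S3) that applies to $x\in X_\gamma$. If $W_\gamma$ supports $x$ in $M'$, then it supports $x$ in $M$.

Suppose not. Then $x$ is deleted at stage $\gamma$. Clause (b) carries over from $M'$ to $M$, so (a) fails in $M$. Thus the state $t$ of $x$ has lost a transition. It is therefore open and still has a successor in $M'$. By (a) in $M'$, the node $x$ has an outgoing edge, so $\mathit{out}(x)\neq\emptyset$. Consequently a transition for which (a) fails was marked. It belongs to $M'$, so (a) fails in $M'$ too. This contradiction proves the claim.

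Put $X'=X_{M'}$. We show $X'\subseteq X_\gamma$ by induction on $\gamma$. The initial and limit cases are clear. Assume $X'\subseteq X_\gamma$, and consider the instance used at stage $\gamma$.

- For (S1), $X_\gamma$ supports each node of $X'$ in $M'$, hence in $M$ by the claim.
- For (S2), the required paths in $X'$ are also paths in $X_\gamma$.
- For (S3) with $\chi=\mathsf{EG}\,\psi$, let $Y$ be $(X')^\chi$ computed in $M'$. We show $Y\subseteq W_\gamma$ by induction on rank. A node $y\in Y$ with $y(\psi)=0$ lies in $W_\gamma$ by definition. Any other $y\in Y$ has $y(\chi)=0$ and $\chi\notin\mathit{out}(y)$, and is supported in $M'$ by nodes of smaller rank. These lie in $W_\gamma$. By the claim, $W_\gamma$ supports $y$ in $M$, so $y\in W_\gamma$. Now each $x\in X'$ with $\chi\notin\mathit{out}(x)$ is supported in $M'$ by $Y\subseteq W_\gamma$, and hence by $W_\gamma$ in $M$.

So no node of $X'$ is ever deleted, and $X_{M'}\subseteq X_M$. By Theorem 8(3), $M'$ is robust evidence. Minimality gives $M'=M$.

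*Formulas for the lower bounds.* Let $K=2^m$. Identify the numbers $0,\dots,K-1$ with the subsets of $\{1,\dots,m\}$ through their binary digits. In a state of a sound model, put

$$P=\{i\mid p_i\text{ holds}\},\qquad O=\{i\mid\mathsf{EX}\,p_i\text{ holds}\}.$$

Thus $O$ is the union of the sets $P$ of the successors. As a number, it is at least each of them.

Let $c$ be a further proposition. Given conditions $A(O,P)$, $B(O,P)$ and $G(O)$, written as Boolean combinations of the $p_i$ and $\mathsf{EX}\,p_i$, define

$$\alpha=c\wedge A,\quad\beta=\neg c\wedge B,\quad\psi_1=\neg\alpha,\quad\psi_2=\neg\beta\wedge(\neg\alpha\vee G),\quad\varphi=\psi_1\vee\psi_2 .$$

The temporal subformulas of $\varphi$ are the $m$ formulas $\mathsf{EX}\,p_i$. We use two kinds of labelled state.

- An *$A$-state* is labelled $\psi_1\mapsto0$. This says exactly that $\alpha$ holds. In such a state, both $\psi_2$ and $\varphi$ are equivalent to $G$.
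- A *$B$-state* is labelled $\psi_1\mapsto1$ and $\psi_2\mapsto0$. This says exactly that $\beta$ holds.

In the supermodels below, $c$ is true in $A$-states and false in $B$-states.

*Tightness for trees.* Let $A$ be $P\equiv O+1\pmod K$, let $B$ be $P\not\subseteq O$, and let $G$ say that $O$ has more than $\lfloor m/2\rfloor$ elements.

The root $s$ is an open $A$-state. For each set $o$ with $\lfloor m/2\rfloor$ elements, it has a successor $b_o$, which is a closed $B$-state. Below $b_o$ hangs a chain of closed $A$-states, whose length is $o$ read as a number. The bottom state has no successor and so has $O=0$. Counting upwards gives $O=o$ at $b_o$.

The value of $P$ at $b_o$ can therefore be any set not contained in $o$, and no other. So the model is consistent, and $O$ at the root is contained in none of the sets $o$. Hence $G$ holds at $s$, and the model is a witness.

If the transition $s\to b_o$ is removed, choose $P=o$ at all other $b_{o'}$. Then $O\subseteq o$ at the root, and $\varphi$ fails. So every minimal witness below this finite model retains all $\binom m{\lfloor m/2\rfloor}$ transitions from $s$.

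Such a minimal witness is a tree. Its states that are unreachable from $s$ are disconnected from the others. They could be dropped, since a sound supermodel for them can always be added disjointly.

*Tightness for robust evidence.* Define monotone functions on $\{0,\dots,K-1\}$ by

$$d(x)=\max(x-1,0),\qquad g(0)=0,\qquad g(x)=\min(x+1,K-1)\ \text{ for }x>0 .$$

Let $A$ be $P\geq g(O)$, let $B$ be $P\geq d(O)$, and let $G$ be $O=K-1$.

All states of the model are open. The root $s$ is an $A$-state. A second $A$-state $z$ has no successors and has the extra label $\psi_2\mapsto1$, which enforces $O=K-1$. For each $j=0,\dots,K-2$ there is a path from $s$ through fresh states: first $K-2-j$ $B$-states, then $K$ $A$-states, then $j$ $B$-states. Path $0$ then ends in $z$, and the other paths end in $s$.

The model is consistent: add a successor to $z$ and put $P=K-1$ everywhere.

Suppose the endpoint of path $j$ has $O=x$. Reading the path backwards, the least value of $P$ permitted in its first fresh state is

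$$h_j(x)=d^{\,K-2-j}\bigl(g^K(d^{\,j}(g(x)))\bigr).$$

We have $h_0(K-1)=1$. For $j\geq1$, the value $d^{\,j}(g(x))$ is positive iff $x\geq j$. Hence $h_j(x)=j+1$ if $x\geq j$, and $h_j(x)=0$ otherwise.

Take any simulation to a sound model. We show by induction on $j\leq K-1$ that all states related to $s$ have $O\geq j$. This is trivial for $j=0$. Assume it for some $j\leq K-2$. A state related to $s$ has a path matching path $j$. That path ends in a state with $O\geq j$, or with $O=K-1$ if $j=0$. By monotonicity, the starting state has $O\geq j+1$. So all states related to $s$ satisfy $G$, and the model is a robust witness.

Now remove the first transition of path $j$. We build a sound supermodel in which $O=j$ at $s$.

1. Give $s$ a new successor with $P=j$, and $z$ a new successor with $P=K-1$.
2. Put $P=g(j)$ at $s$ and $P=K-1$ at $z$.
3. Going backwards along each path, give every fresh state the least permitted value of $P$.
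4. For each $i\neq j$, the first fresh state of path $i$ now has $P=i+1\leq j$ if $i<j$, and $P=0$ if $i>j$. Raise this value to $j$.

The last step affects only the value of $O$ at $s$, which is now $j$. All labels are respected, and $\varphi$ fails at $s$ because $j<K-1$. So every minimal robust witness below this finite model retains all $K-1=2^m-1$ transitions from $s$. ∎

### A.3 CTL\*

We use three known results.

- Satisfiability of the modal $\mu$-calculus is decidable, and satisfiable formulas have finite models [20].
- A $\mu$-calculus formula holds in a state iff the verifier has a positional winning strategy in its evaluation game [7].
- For every monadic second-order (MSO) property of pointed transition systems, one can compute a $\mu$-calculus formula that holds in a countable pointed system iff the property holds in its $\omega$-expansion [11].

**Proof of Theorem 16.** The existence of a maximal path accepted by $A_\chi$ from $q$ is expressible in the $\mu$-calculus, by the usual nested fixpoint with one component per automaton state. Hence so is the statement that the set of successors of a state has exit $e$. Every set of states becomes a set of successors after adding a fresh root. So $e$ is an exit iff this formula is satisfiable, which is decidable.

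*Item 1.* We show that the restrictions to $S$ of the labellings of sound supermodels are exactly the $L_\kappa$ for admissible $\kappa$.

Let $N\sqsupseteq M$ be sound. Take the propositions from $N$. For open $t$, let $e(t)$ be the exit of the set of all successors of $t$ in $N$. We prove that $L_\kappa=L_N$ on $S$ by induction on formulas. Only the temporal case needs an argument.

Each of (P1)–(P3) yields an accepted maximal path in $N$. Conversely, take such a path from $s$ with an accepting run.

- If it visits only closed states of $M$, then (P1) or (P3) applies.
- Otherwise, its prefix up to the first open state $t$ of $M$ is a path in $M$. If the path continues beyond $t$, then (P2) applies. If it ends in $t$, then (P3) does.

In the other direction, let $\kappa$ be admissible. For each open $t$, add a disjoint sound model with a set $U_t$ of exit $e(t)$, and add transitions from $t$ to all of $U_t$. Take the propositions on $S$ from $\kappa$. Truth in the added models is unchanged. A maximal path from a state of $S$ either is infinite within $S$, or leaves $S$ for good, or ends within $S$. These are the cases (P1), (P2) and (P3). By induction, the actual values on $S$ are given by $L_\kappa\supseteq L$, so we have a sound supermodel.

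The statement on minimality follows as in the proof of Theorem 13.

*Item 2.* A completion and its labelling $L_\kappa$ can be encoded by finitely many subsets of $S$. The clauses of Definition 15 are MSO-definable in these sets, using the fixpoint above with extra disjuncts for (P2) and (P3). By item 1, forcing is therefore an MSO property, with a formula computable from $F$, $\varphi$ and $b$.

Let $\theta$ be the $\mu$-calculus formula that [11] provides for this property. By Lemma 20 it defines robust forcing. Minimality follows as before.

*Item 3.* Let $M$ be minimal robust evidence, and fix a positional winning strategy for $\theta$ from $s$. In each state it chooses at most one transition per $\Diamond$-subformula. Delete all other transitions from open states. The atoms are unchanged, the moves of the strategy remain available, and the opponent gains no moves. So the resulting submodel still satisfies $\theta$ at $s$. By minimality it equals $M$. ∎

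### A.4 Lower bounds

**Proof of Theorem 17.** For fixed $F$, a completion can be guessed and evaluated in polynomial time. By Theorem 16(1), forcing is thus in coNP. Minimality adds one NP condition for each of the polynomially many parts, so it is in DP.

For hardness, let $D$ be a propositional formula in disjunctive normal form. Deciding whether $D$ is a tautology is coNP-complete. Deciding whether it is a tautology from which no term can be dropped is DP-complete, since this is the dual of minimal unsatisfiability [16].

The model $M_D$ has no labels, so it is eligible. Its states and transitions are:

- a closed state $x$ without successors, for each variable $x$ of $D$;
- an open state $\bar x$ with the single transition $\bar x\to x$, for each negative literal $\neg x$ of $D$;
- a closed state for each term, with transitions to the states of its literals;
- an open root $s$, with transitions to all terms.

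In a sound supermodel, the values of $p$ at the variable states define an assignment, and $\lambda$ holds at the state of every true literal. So if $D$ is a tautology, $M_D$ is a witness for $\varphi_0$ at $s$.

Conversely, given an assignment, add no states or transitions and make $p$ true exactly at the true variables. Then $\lambda$ holds at a literal state iff the literal is true, and $\varphi_0$ holds at $s$ iff $D$ is true. Thus $M_D$ is a witness iff $D$ is a tautology.

If a term can be dropped from the tautology $D$, then the transition from $s$ to that term can be removed, so $M_D$ is not minimal.

Suppose no term can be dropped, and let $\pi$ be a part. In each case below we name a term $E$, take an assignment that falsifies all other terms, and adjust the model above.

- If $\pi$ is the transition $s\to E$, no adjustment is needed.
- If $\pi$ is the closedness of $E$, give $E$ a new successor that has no successors and falsifies $p$.
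- If $\pi$ is the transition $\bar x\to x$, let $E$ contain $\neg x$. Without this transition, $\lambda$ is false at $\bar x$.
- If $\pi$ is the closedness of $x$, let $E$ contain $x$ or $\neg x$. Make $p$ true at $x$ and at a new successor of $x$. Then $\lambda$ is false at $x$, and at $\bar x$ if that state exists.

In each case $E$ no longer contributes to $\varphi_0$, and $\lambda$ remains false at all false literals. So $M_D-\pi$ is not a witness. Hence $M_D$ is a minimal witness iff $D$ is a tautology from which no term can be dropped.

Finally, the disjunction of all $2^n$ complete terms over $n$ variables is such a tautology. Its model has an open root with $2^n$ successors. ∎

**Proof of Theorem 18.** Given $H,V\subseteq\{1,\dots,n\}^2$, it is undecidable whether there is a *tiling* $f:\mathbb N^2\to\{1,\dots,n\}$ whose horizontally adjacent values lie in $H$ and whose vertically adjacent values lie in $V$ [1].

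We use propositions $c,p,q$. Define

$$\langle0\rangle\chi=\mathsf{EX}(c\wedge\chi),\qquad\langle k+1\rangle\chi=\mathsf{EX}(\neg c\wedge\langle k\rangle\chi).$$

A $\langle k\rangle$-step thus leads through exactly $k$ states with $\neg c$ to a state with $c$. Put $\mathsf r=\langle n+1\rangle$, $\mathsf u=\langle n+2\rangle$, and $t_i=\langle i\rangle\mathsf{true}$ for $1\leq i\leq n$. Let $\mathit{ok}$ be the conjunction of:

- exactly one $t_i$ holds;
- $\mathsf r\,\mathsf{true}\wedge\mathsf u\,\mathsf{true}$;
- $\neg(t_i\wedge\mathsf r\,t_j)$ for all $(i,j)\notin H$, and $\neg(t_i\wedge\mathsf u\,t_j)$ for all $(i,j)\notin V$.

Now put

$$
\begin{aligned}
\delta_0&=\neg\mathsf{EF}\,c\vee(c\wedge\neg\mathit{ok}),\\
\delta_1&=c\wedge\bigl((\mathsf{r\,u}\,p\wedge\mathsf{u\,r}\,\neg p)\vee(\mathsf{r\,u}\,\neg p\wedge\mathsf{u\,r}\,p)\bigr),\\
\psi&=q\wedge\mathsf{EF}(\delta_0\vee\delta_1),\qquad\varphi=c\vee\psi .
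\end{aligned}
$$

We show that both properties in the theorem hold for $\varphi$ iff there is no tiling. By Theorem 3, the second property implies the first. So it suffices to refute the first when a tiling exists, and to prove the second when none does.

*Suppose $f$ is a tiling.* Take the points of $\mathbb N^2$, labelled $c\mapsto1$. Using fresh intermediate states labelled $c\mapsto0$, give each point $(i,j)$ an $\mathsf r$-step to $(i+1,j)$, a $\mathsf u$-step to $(i,j+1)$, and an $\langle f(i,j)\rangle$-step to itself. Close all states.

Only a proposition is labelled, so the model is consistent. In every sound supermodel, $\delta_0$ and $\delta_1$ fail at all these states, and hence so does $\psi$. The model is therefore a counterexample for $\varphi$ at any intermediate state. It violates $\mathsf{ctr}$, since $\psi$ is unlabelled.

*Suppose there is no tiling.* Let $M$ label only $c$ and $\psi$. Close all states, complete both labellings arbitrarily, and give $q$ the values of the $\psi$-labels. To prove consistency, it suffices to choose $p$ such that every state reaches $\delta_0\vee\delta_1$.

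The formula $\delta_0$ does not involve $p$. Let $S'$ be the set of states that reach no $\delta_0$-state. It is closed under successors. A *fork* consists of a $c$-state and two distinct *ends*. One end is reached from the $c$-state by an $\mathsf r$-step followed by a $\mathsf u$-step, and the other by steps in the opposite order. If the ends differ in $p$, then $\delta_1$ holds at the $c$-state.

Every $s\in S'$ reaches the $c$-state of a fork. To see this, note that $s$ reaches some $c$-state $x_0$, and that all reachable $c$-states satisfy $\mathit{ok}$. For each of them choose an $\mathsf r$-successor $r(x)$ and a $\mathsf u$-successor $u(x)$. If no fork were reachable, $r$ and $u$ would commute. The tiles at the states $r^iu^j(x_0)$ would then form a tiling.

For $s\in S'$, let $E(s)$ be the nonempty set of ends of the forks reachable from $s$. Every $t\in E(s)$ is reachable from $s$, so $E(t)\subseteq E(s)$. Call $E(s)$ a *core* if it is finite and inclusion-minimal among these sets. If $t$ lies in a core $E$, then $E(t)=E$. Hence distinct cores are disjoint, and the elements of a core reach one another.

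In each core $E$, pick some $t\in E$ and a fork reachable from $t$. Its ends lie in $E$, and we give them different values of $p$. This serves every state that reaches an element of a core.

For each remaining $s\in S'$, the set $E(s)$ is disjoint from all cores. It is also infinite, since a finite one would contain a core. Enumerate these countably many states. When $s$ is treated, only finitely many elements of $E(s)$ have received a value. So some fork reachable from $s$ has an end without a value, and we can make its two ends differ.

Finally, assign the remaining values of $p$ arbitrarily. Then $\mathsf{EF}(\delta_0\vee\delta_1)$ holds everywhere, so $\psi$ agrees with $q$ and thus with its labels. Hence $\{c,\psi\}$ is unconstrained. ∎
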